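# The minimal perimeter penalty for MDL segmentation of Poisson image series

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum description length (MDL) methods for time series of astrophysical images charge $\log 3$ for every pixel edge on a region boundary. This paper studies how far that charge can be lowered before the global minimizer of the criterion of Xu et al. (2021) reports structure in a flat, static Poisson field. Regions are connected, change points are separated by a fixed fraction of the exposure, the number $W$ of energy bands is fixed, and the number $N$ of pixels tends to infinity. Let $T$ be the number of frames and $\nu$ the expected total count per pixel. If $\log N\ll T=N^{o(1)}$ and $\nu$ is bounded away from zero, the threshold is exactly $\log\kappa\approx0.970$, where $\kappa$ is the connective constant of the square lattice. If $T=N^{s+o(1)}\le N$ with $s>0$ and $\nu$ is fixed, the threshold is of order $\min(1,\nu)^{Ws/(2+2Ws)}$. In this second regime, for small $\nu$ and square sources in a stated range of sizes, we show that lowering the charge to this order improves the detection limit in proportion.

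## 1. Introduction

Diffuse emission in high-energy images is often too faint to be seen in any single pixel. A segmentation method finds it by pooling pixels into regions, and it must charge for the boundaries of those regions. A large charge erases faint sources. A small one lets the method draw contours around Poisson noise. Our goal is to find the smallest charge that avoids the second failure.

MDL sets the charge by a coding argument (Leclerc 1989; Lee 2000). A boundary can continue in three directions at each step, so an edge costs $\log3$. Xu et al. (2021) combined this code with a Poisson likelihood to detect change points and segment multi-band images jointly. Building on Davis & Yau (2013), they established consistency as the number of frames grows on a fixed pixel grid. The perimeter term is bounded in that limit, so their theorem does not test its coefficient. Aue & Lee (2011) let the number of pixels grow, but allowed only a bounded number of regions, each containing a ball of fixed radius. Their results hold equally for a criterion with no perimeter term. Boundary estimation in low-count X-ray images remains an active subject (e.g., McKeough et al. 2026).

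Two other lines of work are relevant. The first concerns penalties. Those satisfying Kraft's inequality prevent overfitting (Barron & Cover 1991; see Kolaczyk & Nowak 2004 for Poisson data). The smallest adequate penalty is a separate question, posed for Gaussian model selection by Birgé & Massart (2007). It can be far below the coding value when the candidate models overlap heavily, as connected regions do. The second line concerns the largest weight of a connected set in a random field (Cox et al. 1993; Dembo et al. 2001; Martin 2002), and tests for anomalous clusters (Arias-Castro et al. 2011).

Here we keep the criterion of Xu et al., replace $\log3$ by a parameter $\beta$, and allow any number of connected regions of any shape. When the number of frames is superlogarithmic but subpolynomial in the number of pixels, and counts per pixel do not vanish, the overlap brings no saving: the threshold for $\beta$ is the entropy per step of a self-avoiding walk. With polynomially many frames and low counts it brings a saving by an explicit power of the count level. We are not aware of an earlier determination of either threshold.

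## 2. Methodology

Table 1 collects the notation. Logarithms are natural.

**Table 1.** Notation

| Symbol | Definition |
|---|---|
| $N=J^2$ | number of pixels in the $J\times J$ image |
| $T$, $W$ | numbers of frames and energy bands |
| $\lambda_w$ | background rate per pixel and frame in band $w$ |
| $\nu=T\sum_w\lambda_w$ | expected total count per pixel |
| $K$, $T_k$ | number of change points; length of the $k$th interval |
| $m^{(k)}$, $a_h^{(k)}$ | number of regions in the $k$th interval; area of the $h$th |
| $M=\sum_k m^{(k)}$ | total number of regions |
| $B$ | number of pixel edges between distinct regions, summed over intervals |

### 2.1. Modeling a Poisson Image Series

The data are independent counts $y_{i,t,w}$ in frames of unit duration. The field is *flat* if $y_{i,t,w}\sim\text{Poisson}(\lambda_w)$ for all $i,t,w$. The rates $\lambda_w>0$ may depend on $N$.

A candidate model $\pi$ divides the frames into $K+1$ intervals and, in each interval, divides the image into regions. A region together with its interval is a *cell*. The following holds throughout.

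**Assumption 1.** Regions are connected through pixel edges, and every interval has $T_k\ge\epsilon T$. The quantities $\epsilon\in(0,1]$, $W$ and $\beta\ge0$ are fixed, $T\le N$, and $N\to\infty$.

The spacing condition is the one used in the consistency theorem of Xu et al. Connectedness is what their region growing algorithm produces.

### 2.2. Model Selection Using MDL

Let $\hat\lambda_{i,t,w}$ be the mean count in band $w$ over the cell containing $(i,t)$. Define

$$
\mathrm{MDL}_\beta(\pi)=K\log T+M\log N+\beta B+\frac W2\sum_{k,h}\log\big(T_ka_h^{(k)}\big)-\sum_{i,t,w}y_{i,t,w}\log\hat\lambda_{i,t,w}. \tag{1}
$$

For $\beta=\log3$ this is the criterion of Xu et al. The *blank model* $\pi_0$ has one region and no change point. We say that the criterion *returns* $\pi_0$ if $\pi_0$ is its unique minimizer, and *rejects* $\pi_0$ if another candidate has a strictly smaller value.

### 2.3. Statistical Consistency

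Let $c_p$ be the number of $p$-step self-avoiding walks from the origin of $\mathbb Z^2$. Let $q_p$ be the number of self-avoiding polygons of length $p$, up to translation. We use the theorem that

$$
\lim_{p\to\infty}c_p^{1/p}=\lim_{p\to\infty,\ p\text{ even}}q_p^{1/p}=\kappa \tag{2}
$$

(Hammersley 1961; Madras & Slade 1993, Chapter 3). The number $\kappa$ is the connective constant.

**Theorem 1.** *Suppose the field is flat.*

*(a) Let $\beta<\log\kappa$ and $\nu_1>0$. There is $s_0=s_0(\beta,\nu_1,W)>0$ such that, if $\nu\ge\nu_1$ and $T\le N^{s_0}$, the criterion rejects $\pi_0$ with probability tending to one.*

*(b) Let $\beta>\log\kappa$ and $T/\log N\to\infty$. Whatever the rates, the criterion returns $\pi_0$ with probability $1-O\big((\log N/T)^{W/2}\big)$.*

For $\log N\ll T=N^{o(1)}$ and $\nu\ge\nu_1$, the threshold is therefore $\log\kappa$, regardless of the brightness, the spectrum and the number of bands. The spurious regions constructed for (a) have only $O(\log N)$ pixels. They are fluctuations so bright that their shapes can be read from the data. Different shapes then give nearly disjoint opportunities for a false alarm, and all the entropy of their outlines must be paid for.

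If $T$ is a power of $N$, the term $\frac W2\log T$ raises the price of a region by a constant factor. At low counts this changes the answer.

**Theorem 2.** *Suppose the field is flat, $\log T/\log N\to s\in(0,1]$, and $\nu>0$ is fixed. Put*

$$
\rho=\frac{Ws}{2(1+Ws)}.
$$

*There are constants $c,C>0$, depending only on $s$ and $W$, such that with probability tending to one:*

*(a) the criterion rejects $\pi_0$ if $\beta\le c\min(1,\nu)^\rho$;*

*(b) the criterion returns $\pi_0$ if $\beta\ge C\min(1,\nu)^\rho$.*

A rough calculation explains the exponent. A new region costs about $\gamma\log N$, where $\gamma=1+Ws/2$. A run of $k$ photons spaced $r$ pixels apart occurs somewhere in the image if $k\log(1/\nu r^2)\approx\log N$. A region one pixel wide that joins them gains about $k\log(1/\nu r)$ in log-likelihood. The gain meets the cost at $r\approx\nu^{-\rho}$, and the boundary is affordable when $\beta r$ is of order one. The main work is to show that no other segmentation does substantially better.

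### 2.4. Practical Considerations

*Size of the saving:* It is known that $2.6256<\kappa<2.6792$ (Jensen 2004; Pönitz & Tittmann 2000), and numerically $\kappa\approx2.63816$ (Jacobsen et al. 2016). In the regime of Theorem 1, $\log3$ can thus be lowered by 10% but not by 13%. The numerical value of the limit is 11.7%.

*Few frames:* If $W\log\log N$ is added to the charge for each region, both parts of Theorem 1 hold for all $1\le T=N^{o(1)}$, with probability $1-o(1)$ in (b). This includes a single image.

*Other scenes:* The failure in Theorem 1(a) is not special to flat fields. The true model is beaten whenever one of its cells contains a square of side proportional to $J$ and has at least $\nu_1$ expected counts per pixel. This remark and the previous one are justified at the end of Appendix B.

## 3. Application to Faint Extended Sources

We next quantify what a smaller charge buys. Let $Q$ be a square of $\ell\times\ell$ pixels that does not touch the edge of the image. Suppose all rates on $Q$ are multiplied by $1+\theta$, where $0\le\theta\le1$. Both $\ell$ and $\theta$ may depend on $N$, and $\nu$ still refers to the background.

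**Theorem 3.** *Let $T$, $s$ and $\rho$ be as in Theorem 2. There are $\nu_0,c,C>0$, depending only on $s$ and $W$, with the following property. Fix $\nu\le\nu_0$ and $\beta\ge C\nu^\rho$, and let $\ell\le N^{1/3}$. With probability tending to one:*

*(a) the criterion returns $\pi_0$ if $\nu\theta^2\ell\le c\beta$;*

*(b) the criterion rejects $\pi_0$ if $\nu\theta^2\ell\ge20\beta$ and $\ell/\log N\to\infty$.*

For $\log N\ll\ell\le N^{1/3}$, the detection limit for $\theta^2$ is thus of order $\beta/(\nu\ell)$. Replacing $\log3$ by $C\nu^\rho$ lowers it by a factor of order $\nu^\rho$ without creating false alarms. The X-ray example of Xu et al. has $N=64^2$, $T=60$ and $W=3$, which correspond to $s\approx0.49$ and $\rho\approx0.30$. These values are only indicative, since the theorems are asymptotic.

The theorem also shows a limitation. A scan over squares needs only $\nu\theta^2\ell^2$ of order $\log N$ (cf. Arias-Castro et al. 2011). For every $\beta$ covered by Theorem 3, MDL needs a value of $\theta^2$ that is larger by a factor of order $\beta\ell/\log N$.

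## 4. Summary

We have determined how small the perimeter charge in the criterion of Xu et al. can be on a flat field. It is $\log\kappa$ in the regime of Theorem 1, and of order $\min(1,\nu)^\rho$ in the regime of Theorem 2. The results concern the global minimizer and not the greedy algorithm used in practice.

We have not settled the critical case $\beta=\log\kappa$ or the leading constant in Theorem 2. It would also be useful to extend the sufficient conditions to exact recovery of general scenes.

## Appendix A. Likelihoods and Boundaries

Write

$$
d(y,\mu)=y\log\frac y\mu-y+\mu=\sup_{x>0}\{y\log x-\mu(x-1)\}.
$$

We use the standard bounds $(\sqrt y-\sqrt\mu)^2\le d(y,\mu)\le(y-\mu)^2/\mu$.

For a time interval $I$ and a set $A$ of pixels, with counts $S_w$ in the bands, put

$$
G(I,A)=\sum_w d\big(S_w,\lambda_w|I||A|\big).
$$

We omit $I$ when it is the whole exposure. By the supremum formula, $G$ is subadditive over disjoint sets, and

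$$
G(A)\ge S\log x-\nu|A|(x-1)\qquad(x>0), \tag{3}
$$

where $S=\sum_wS_w$.

Let $G(\pi)$ be the sum of $G$ over the cells of $\pi$, and let $\mathrm{pen}(\pi)$ be the first four terms of (1). Then $\mathrm{MDL}_\beta(\pi)$ equals $\mathrm{pen}(\pi)-G(\pi)$ plus a term that does not depend on $\pi$. On a flat field $E\,G(\pi_0)\le W$.

Some region has area at least $N/M\ge Ne^{-M}$, and $M\le2(M-1)$ for $\pi\ne\pi_0$. Hence

$$
\mathrm{pen}(\pi)-\mathrm{pen}(\pi_0)\ge K\log T+(M-1)L+\beta B,\qquad L=\log N+\frac W2\log T-W\log\frac e\epsilon. \tag{4}
$$

Suppose the boundary $\partial A$ is a self-avoiding polygon that does not touch the edge of the image. Then $A$ and its complement form a two-region model $\pi_A$ without change points, and

$$
\mathrm{MDL}_\beta(\pi_0)-\mathrm{MDL}_\beta(\pi_A)\ge G(A)-\beta|\partial A|-\log N-\frac W2\log(T|A|)-G(\pi_0). \tag{5}
$$

**Lemma 1.** *There is an absolute constant $C$ such that, for $0<t<1$:*

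*(a) if $S\sim\mathrm{Poisson}(\mu)$, then $Ee^{t\,d(S,\mu)}\le C(1-t)^{-1/2}$;*

*(b) on a flat field, every fixed $\pi$ satisfies $Ee^{t(G(\pi)-G(\pi_0))}\le\big(C/(1-t)\big)^{W(M-1)/2}$.*

*Proof.* Stirling's formula gives $P(S=y)\le(1+y)^{-1/2}e^{-d(y,\mu)}$. The expectation in (a) is therefore at most

$$
\sum_{y\ge0}(1+y)^{-1/2}e^{-(1-t)(\sqrt y-\sqrt\mu)^2}.
$$

For each integer $j\ge0$, the weights $(1+y)^{-1/2}$ with $j\le\sqrt y<j+1$ sum to at most 3. This proves (a).

If $S\sim\mathrm{Binomial}(n,q)$ and $D(y)=d(y,nq)+d(n-y,n-nq)$, Stirling's formula gives

$$
P(S=y)\le C\big[(1+y)^{-1/2}+(1+n-y)^{-1/2}\big]e^{-D(y)}.
$$

The same calculation bounds $Ee^{tD(S)}$ by $C(1-t)^{-1/2}$.

Given the total count in one band, its cell counts are multinomial. Reveal them one at a time, as in Agrawal (2020). By the chain rule for relative entropy, that band contributes to $G(\pi)-G(\pi_0)$ a sum of $M-1$ terms, each conditionally of the form $D(S)$. The bands are independent, so (b) follows. ∎

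Call a self-avoiding path or polygon made of pixel edges a *stroke*.

**Lemma 2.** *The edges separating the regions of a partition into $m$ connected regions form a union of exactly $m-1$ edge-disjoint strokes.*

*Proof.* Add the outline of the image to these edges, obtaining a plane graph. Its bounded faces are the regions, so its cycle rank is $m$ by Euler's formula. Every edge lies on a cycle, because the boundary of a region has even degree at every vertex.

We use the ear decomposition of Robbins (1939). Start with the outline in its component, and with any cycle in each other component. While edges remain, choose one that meets the current graph, and follow a cycle through it until that cycle first returns to the current graph. Each initial cycle and each added stroke raises the cycle rank by one. Apart from the outline, there are thus $m-1$ strokes. ∎

## Appendix B. Proof of Theorem 1

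### B.1. Above the threshold

This is a Kraft-type argument in the manner of Barron & Cover (1991). Lemma 2 ensures that it needs only one starting point per additional region.

Choose $\beta'\in(\log\kappa,\beta)$ and let $t=1-1/\log N$. For large $N$ we have $t\beta\ge\beta'$. Since $T\le N$,

$$
z:=(C\log N)^{W/2}e^{-tL}=O\big(N^{-1}(\log N/T)^{W/2}\big).
$$

By (4), Lemma 1(b) and Markov's inequality, the probability that $\pi_0$ is not returned is at most

$$
\sum_{\pi\ne\pi_0}T^{-tK}z^{M-1}e^{-\beta'B}. \tag{6}
$$

There are at most $4N(c_p+c_{p-1})$ strokes of length $p$, and a partition $P$ is determined by its strokes. Lemma 2 and (2) give

$$
Z:=\sum_Pz^{m(P)-1}e^{-\beta'B(P)}\le\exp\Big(4Nz\sum_{p\ge1}(c_p+c_{p-1})e^{-\beta'p}\Big)=e^{O(Nz)}.
$$

There are at most $T^K$ sets of $K$ change points, and $T^{1-t}\le e$. As $Nz\to0$, the sum (6) is at most

$$
(Z-1)+\sum_{K\ge1}(ez)^KZ^{K+1}=O(Nz).
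$$

This proves (b).

### B.2. Below the threshold

*Step 1: shapes that can be chained.* By (2), we can fix an even $p$ with $q_p/(2p^2)\ge e^{\beta p+3}$. Consider the pixel sets enclosed by polygons of length $p$. Translate each so that the lowest pixel of its leftmost column is $(1,0)$, and let $(u,v)$ be the lowest pixel of its rightmost column. There are at most $p^2$ possible pairs $(u,v)$. Keep the sets with the most frequent pair, and add the pixel $(u+1,v)$ to each.

This gives a family $\mathcal F$ of subsets of the box $\Omega=[1,u+1]\times[-p,p]$, with $|\mathcal F|\ge2e^{\beta p+3}$. For any $A_1,\dots,A_k\in\mathcal F$, form the chain

$$
A=\bigcup_{j=1}^k\big(A_j+(j-1)(u+1,v)\big).
$$

The translated boxes are disjoint, and consecutive sets are joined through a pixel that is alone in its column. Thus $\partial A$ is a self-avoiding polygon of length $kp+2$.

*Step 2: one link.* Let $y_i\sim\text{Poisson}(\nu)$ be the total count in pixel $i$. Fix $\eta$ with $|\Omega|e^{-\eta^2/2}\le1/2$, and put

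$$
\nu'=(\sqrt\nu+\eta)^2,\qquad f(y)=y\log(\nu'/\nu)-(\nu'-\nu),\qquad X=\max_{F\in\mathcal F}\sum_{i\in F}f(y_i).
$$

Let $P_F$ be the law of the counts in $\Omega$ with mean $\nu'$ on $F$ and $\nu$ elsewhere. Then

$$
\Sigma:=Ee^X=\sum_{\mathbf y}\max_{F\in\mathcal F}P_F(\mathbf y),
$$

which is the normalizing sum of Shtarkov (1987).

The Hellinger affinity of the two Poisson laws is $e^{-\eta^2/2}$. Hence the test $f(y_i)>0$ misclassifies a pixel with probability at most $e^{-\eta^2/2}$ under either law. The events $\{i:f(y_i)>0\}=F$ are disjoint for different $F$, and each has $P_F$-probability at least $1/2$. Therefore

$$
\Sigma\ge|\mathcal F|/2\ge e^{\beta p+3}. \tag{7}
$$

Define the tilted law $d\tilde P=\Sigma^{-1}e^X\,dP$. It satisfies $\tilde P\le2|\mathcal F|^{-1}\sum_FP_F$. Under either Poisson law,

$$
|Ef|\le(\nu'-\nu)^2/\nu,\qquad \operatorname{Var}f\le4\eta^2\nu'/\nu.
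$$

Both bounds are uniformly finite for $\nu\ge\nu_1$. So $\tilde EX^2\le D_0^2$ for some $D_0=D_0(\beta,\nu_1)$. The relative entropy $D=\tilde EX-\log\Sigma$ of $\tilde P$ with respect to $P$ lies in $[0,D_0]$.

*Step 3: many links.* Choose $\delta>0$ with $(1-\delta)\big(1+(D_0+1)^{-1}\big)\ge1+2\delta$. Let

$$
k=\big\lfloor(1-\delta)\log N/(D+1)\big\rfloor.
$$

Let $X_1,\dots,X_k$ be the independent copies of $X$ in the boxes of a chain, and let $\mathcal E$ be the event $|\sum_jX_j-k\tilde EX|\le k$. By Chebyshev's inequality, $\mathcal E$ has probability at least $1/2$ under the product of the tilted laws when $N$ is large. Changing measure gives

$$
P(\mathcal E)\ge\tfrac12e^{-k(D+1)}\ge\tfrac12N^{-1+\delta}.
$$

On $\mathcal E$, form the chain $A$ from the maximizing sets. By (3) with $x=\nu'/\nu$, and by (7),

$$
G(A)-\beta|\partial A|\ge k(D+\log\Sigma-1-\beta p)-2\beta\ge k(D+2)-2\beta\ge(1+2\delta)\log N-O(1).
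$$

A chain fits in a square of side $O(\log N)$. The interior of the image contains at least a constant multiple of $N/\log^2N$ disjoint such squares. By independence, $\mathcal E$ occurs in one of them with probability tending to one.

Take $s_0=2\delta/W$. The right side of (5) is then at least $\delta\log N-O(\log\log N)-O_P(1)$. This proves (a). ∎

An extra charge of $W\log\log N$ per region is absorbed in the last bound, and in B.1 it makes $Nz\to0$ for every $T\ge1$. For a non-flat scene, apply B.2 inside the given square, computing $G$ from the rates of its cell. Inequality (5) then holds with the true model in place of $\pi_0$ on the left, and with $G$ of that cell in place of $G(\pi_0)$. This justifies the remarks in Section 2.4.

## Appendix C. Proofs of Theorems 2 and 3

Put $\gamma=1+Ws/2$, so that $\rho=(\gamma-1)/(2\gamma-1)<1/2$ and $L=(\gamma+o(1))\log N$. Unless stated otherwise, constants depend only on $s$ and $W$. The constant $\nu_0<1$ is taken small enough for every step below.

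### C.1. Spurious regions

First let $\nu\le\nu_0$. Let $r$ be the least integer with $\nu^{\gamma-1}r^{2\gamma-1}\ge2^\gamma e^7$. Then $r\le C\nu^{-\rho}$ and $\nu r^2\le1$. With $g=\log(2/\nu r^2)$, the definition of $r$ gives

$$
\log(1/\nu r)\ge\gamma g+7.
$$

An $r\times r$ square contains a photon with probability at least $\nu r^2/2=e^{-g}$. Choose $\delta>0$, depending on $\nu$, with $(1-\delta)(\gamma+1/g)>\gamma$. Let $k=\lfloor(1-\delta)\log N/g\rfloor$. A row of $k$ adjacent squares has a photon in each with probability at least $N^{-1+\delta}$. So such a row exists in the interior of the image with probability tending to one.

Let $A$ be the comb consisting of the bottom pixel row of these squares and, in each square, one column containing a photon. Then $|A|\le2kr$ and $|\partial A|\le4kr$. If $\beta\le1/r$, inequality (3) with $x=1/(\nu r)$ gives

$$
G(A)-\beta|\partial A|\ge k\big(\log(1/\nu r)-6\big)\ge k(\gamma g+1).
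$$

This exceeds $\gamma\log N$ by a positive multiple of $\log N$. By (5), $\pi_0$ is rejected.

Now let $\nu\ge\nu_0$, and put $\xi_i=(y_i-\nu)/\sqrt\nu$. Since $E\xi_i^2=1$ and $E\xi_i^4\le3+1/\nu_0$, Hölder's inequality gives $E\xi_i^+\ge2c_1$ for some $c_1>0$. Let $A$ be an interior row of $k=J-2$ pixels, together with the pixels directly above it that have $\xi_i>0$. Then $|A|\le2k$ and $|\partial A|\le4k$. With probability tending to one, $\sum_{i\in A}\xi_i\ge c_1k$.

The inequality $d(\mu+x,\mu)\ge x^2/(2\mu+2x)$ for $x\ge0$ then yields $G(A)\ge c_2k$. Since $k\gg\log N$, (5) shows that $\pi_0$ is rejected if $\beta\le c_2/5$. This proves Theorem 2(a).

### C.2. Coarse graining

We prove Theorem 3(a) next. It contains Theorem 2(b) for $\nu\le\nu_0$, on taking $\theta=0$. For $\nu>\nu_0$, Theorem 2(b) follows from Theorem 1(b) by enlarging $C$.

When $\beta$ is small, a sum over all boundaries diverges. We sum instead over coarse outlines, and control the detail within them by counting photon configurations.

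Set

$$
\alpha=\frac1\gamma+\frac1{\log(1/\nu)},\qquad r=\big\lfloor c_0\,\nu^{-(1-\alpha)/(2-\alpha)}\big\rfloor,\qquad c_0=\frac1{20C_0W},
$$

where $C_0\ge1$ is the absolute constant in (10) below. For $\nu\le\nu_0$ we have $\alpha\le\bar\alpha:=(1+1/\gamma)/2<1$. The function $(1-\alpha)/(2-\alpha)$ is 1-Lipschitz on $[0,1]$ and equals $\rho$ at $\alpha=1/\gamma$. Hence

$$
r\ge c\nu^{-\rho},\qquad \nu r^2\le1,\qquad 2C_0W\nu^{1-\alpha}r^{2-\alpha}\le\tfrac1{10}. \tag{8}
$$

Divide the image into a grid of rectangular *blocks* with sides between $r$ and $2r$. Given a partition, mark each block containing a pixel adjacent to a different region. The *zone* of the partition consists of the marked blocks and their edge neighbors. Write $\sigma=\nu\theta^2\ell$.

**Lemma 3.** *Fix a time interval $I$ and a set of $n$ blocks. There is a random variable $H$, depending only on the data in $I$, such that every partition $P$ with this zone satisfies*

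$$
\sum_{R\in P}G(I,R)\le H+\frac{2m(P)}{\alpha}\log r,
$$

*and*

$$
\log Ee^{\alpha H}\le C_1(n+1)+C_1\sigma(rn+1).
$$

*Proof.* Let $\mathcal Z$ be the union of the $n$ blocks, so $|\mathcal Z|\le4r^2n$. Call the connected components of its complement *cores*. There are at most $4n+1$ cores, and each lies within one region of $P$.

*Step 1: cutting the regions.* Consider a component of $R\cap\mathcal Z$ that is not the whole region $R$. It contains a pixel adjacent to the complement of $\mathcal Z$. The block of that pixel is unmarked, so the whole block lies in the component. In particular, the component has at least $r$ pixels.

Any connected set of at least $r$ pixels can be cut into connected pieces of between $r$ and $4r$ pixels. To do so, root a spanning tree at a leaf. While more than $4r$ vertices remain, remove a minimal descendant subtree with at least $r$ vertices. Such a subtree has at most $3r-2$ vertices.

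Every region is therefore a disjoint union of cores and connected pieces $A\subset\mathcal Z$. Give each piece the *scale* $a=\min(|A|,r)$, so that $a\le|A|\le4a$. A piece with $a<r$ is a whole region, so there are at most $m(P)$ of these.

*Step 2: the pieces.* Put $\nu_I=|I|\sum_w\lambda_w\le\nu$ and $\phi_w=\lambda_w/\sum_{w'}\lambda_{w'}$. If a piece of scale $a$ contains $k$ photons $x$, in bands $w(x)$, then

$$
G(I,A)\le\nu|A|+\sum_x\log\frac{k}{\nu_I\phi_{w(x)}a}. \tag{9}
$$

For $1\le a\le r$, an *$a$-cluster* is a nonempty set of photons recorded in $\mathcal Z$ during $I$ that lies in some connected set of at most $4a$ pixels. Give an $a$-cluster of $k$ photons the weight

$$
\chi_a\prod_x\Big(\frac{k}{\nu_I\phi_{w(x)}a}\Big)^{\alpha},\qquad \chi_r=1,\quad \chi_a=r^{-2}\ \ (a<r).
$$

Let $Y$ be the sum, over all collections of disjoint clusters with specified scales, of the products of their weights. The empty collection contributes 1. Define

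$$
H=\nu|\mathcal Z|+\alpha^{-1}\log Y+\sum_{\text{cores }A}G(I,A).
$$

Subadditivity and (9) give the first assertion of the lemma.

The multivariate Mecke formula (Last & Penrose 2017, Chapter 4) says that the expected sum of a function over ordered tuples of distinct Poisson points is its integral against the product intensity. It follows that $\log EY$ equals the expected total weight of all clusters.

Let $k!\,V_{k,a}$ be the number of ordered $k$-tuples of pixels of $\mathcal Z$ that lie in a connected set of at most $4a$ pixels. We claim that

$$
V_{k,a}\le
\begin{cases}
|\mathcal Z|\,C_0^k(a/k)^{2k-2},&k\le a,\\
|\mathcal Z|\,C_0^k(a/k)^{k},&k>a.
\end{cases} \tag{10}
$$

For the first case, $V_{k,a}$ is at most the number of such multisets. List a multiset in depth-first order along a spanning tree of the connected set. Its $k-1$ successive differences have total $\ell_1$ norm at most $8a$. There are at most $4^{k-1}\binom{8a+2k-2}{2k-2}$ such sequences, which gives the bound.

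For the second case, a given pixel belongs to at most $C^a\le C^k$ connected sets of at most $4a$ pixels, with $C$ absolute. Each contributes at most $(4a)^k/k!\le(4ea/k)^k$. This proves (10).

The photon intensity per pixel in band $w$ is at most $2\nu_I\phi_w$, and $\sum_w\phi_w^{1-\alpha}\le W$. By (8) and (10), the expected total weight of the $a$-clusters is at most

$$
\chi_a\sum_{k\ge1}(2W\nu^{1-\alpha})^k\Big(\frac ka\Big)^{\alpha k}V_{k,a}
\le\chi_a|\mathcal Z|\Big(a^{-2}\sum_{k\le a}k^2\,10^{-k}+\sum_{k>a}10^{-k}\Big)
\le\chi_a|\mathcal Z|a^{-2}.
$$

Summing over $a$ gives $\log EY\le3|\mathcal Z|r^{-2}\le12n$. Also $\nu|\mathcal Z|\le4n$.

*Step 3: the cores.* The count of a core $A$ in band $w$ is Poisson with mean $\mu(1+u)$, where $\mu=\nu_I\phi_w|A|$ and $u=\theta|A\cap Q|/|A|\le1$. Fix conjugate exponents $q,q'$ with $q\bar\alpha<1$. Under Poisson$(\mu)$, the likelihood ratio of this law has $q'$th moment

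$$
\exp\{\mu[(1+u)^{q'}-1-q'u]\}\le e^{C\mu u^2}.
$$

Hölder's inequality and Lemma 1(a) therefore give

$$
\log Ee^{\alpha G(I,A)}\le C+C\nu\theta^2\,\frac{|A\cap Q|^2}{|A|}.
$$

We claim that the sum of $|A\cap Q|^2/|A|$ over the cores is at most $4\ell(rn+1)$. If $rn\ge\ell/4$, this holds because the sum is at most $\ell^2$.

Otherwise, $\mathcal Z$ meets at most $2rn$ pixel rows and $2rn$ pixel columns. The rows and columns that miss $\mathcal Z$ all lie in one core. That core omits at most $4r^2n^2\le\ell rn$ pixels, so the other cores contribute at most $\ell rn$. Its own area is at least $N/2$, so it contributes at most $2\ell^4/N\le2\ell$. This proves the claim.

The cores and $\mathcal Z$ are disjoint, so their data are independent. Combining Steps 2 and 3 completes the proof. ∎

### C.3. Excluding all segmentations

For an interval $I$ and $j\ge0$, define

$$
U_j(I)=\max_{P:\,m(P)=j+1}\exp\Big\{\alpha\Big(\sum_{R\in P}G(I,R)-\beta B(P)\Big)\Big\}.
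$$

By Lemma 2, such a partition has $j$ strokes. For a stroke of length $p$, the blocks containing a pixel that borders it, together with their neighbors, form a connected set of at most $C_2(p/r+1)$ blocks. The zone is thus a union of $j$ connected sets of blocks, whose sizes $n_1,\dots,n_j$ satisfy

$$
B(P)\ge\frac r{C_2}\sum_in_i-rj.
$$

There are at most $16^nN$ connected sets of $n$ blocks, since each can be traced by a walk of at most $2n$ steps. Summing the bound of Lemma 3 over the $j$ sets gives

$$
EU_j(I)\le r^{2(j+1)}e^{\alpha\beta rj+C_1(1+\sigma)}\Big(N\sum_{n\ge1}16^n\,e^{\,n(C_1+C_1\sigma r-\alpha\beta r/C_2)}\Big)^j.
$$

Suppose $\beta\ge C\nu^\rho$ with $C$ large, and $\sigma\le c\beta$ with $c$ small. By (8) and $\alpha\ge1/\gamma$, the inner sum is at most 1. Hence

$$
EU_j(I)\le\Gamma^{j+1}N^j,
$$

where $\Gamma$ depends on $\nu,\beta,s,W$ but not on $N$ or $I$.

Put $z=\Gamma e^{-\alpha L}$. Since $\alpha\gamma>1$, we have $Nz\to0$. In particular, $\sum_{j\ge0}e^{-\alpha Lj}EU_j(I)\le2\Gamma$ for large $N$.

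If $\pi_0$ is not returned, then (4) and $G(\pi_0)\ge0$ show that some $\pi\ne\pi_0$ has $G(\pi)-\beta B\ge(M-1)L$. Different intervals of a model contain independent data. Apply Markov's inequality, and sum over the change points and the numbers of regions. The probability of this event is at most

$$
\Gamma\sum_{j\ge1}(Nz)^j+\sum_{K\ge1}T^Ke^{-\alpha LK}(2\Gamma)^{K+1}
=\Gamma\sum_{j\ge1}(Nz)^j+2\Gamma\sum_{K\ge1}(2Tz)^K.
$$

This tends to zero because $T\le N$. Theorems 3(a) and 2(b) follow.

### C.4. Detection

Let $\Delta=\nu\theta^2\ell^2$. Under the hypotheses of Theorem 3(b), $\Delta\ge20\beta\ell\gg\log N$.

Apply (3) to $Q$ with $x=1+\theta$. Its right side has mean

$$
\nu\ell^2\big[(1+\theta)\log(1+\theta)-\theta\big]\ge\Delta/3
$$

and variance at most $2\Delta$. So $G(Q)\ge\Delta/4$ with probability tending to one.

On the other hand, $\beta|\partial Q|=4\beta\ell\le\Delta/5$, and $E\,G(\pi_0)\le2W+\Delta\ell^2/N=o(\Delta)$. By (5), the model $\pi_Q$ beats $\pi_0$ with probability tending to one. This proves Theorem 3(b). ∎
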